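\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bigO}{\mathcal O}
\newcommand{\wI}{\omega^{\mathrm I}_h}
\newcommand{\wII}{\omega^{\mathrm{II}}_h}

\title{Worst cases of convex-to-strongly-convex Nesterov transitions:
an exact initial phase and sharp two-sequence constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

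\begin{document}
\maketitle

\begin{abstract}
He and Fang introduced damping and inertial coefficients that pass from the
convex to the strongly convex Nesterov regime. The constant in their linear
estimate grows exponentially as the transition is slowed down, although slow
transitions performed well in their experiments. We determine how far these
estimates can be improved, by matching new upper bounds with one-dimensional
examples. Consider the inertial dynamic on $\mu$-strongly convex objectives,
$\mu>0$, started from rest with damping $\delta(t)=\gamma/t+\bigO(1)$,
$\gamma\ge3$. If $3\dot\delta+\delta^2\ge9\mu/2$ on $(0,T]$, the worst residual
at time $T$ is exactly $\mu u^2/(2(1-u^2))$ times the squared initial distance,
where $u$ is the contraction factor on the quadratic $\mu x^2/2$. For transitions
with a monotonicity property shared by all four families of He and Fang, the
same formula holds up to an explicit switching time, which is positive when
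$\gamma>3$. Up to that time it is also the worst case of both of their
forward-backward schemes, started with one proximal gradient step, as the step
size $s$ satisfies $s\mu\to0$. For the two-sequence scheme we determine the
worst case at all later times within a factor $5$ in the same limit. We show
that its rate $(1-\sqrt{s\mu})^k$ is exact for every step size, and we compute
the limiting constant. This constant equals $2$ on the equality branch, is
smaller for every other hyperbolic transition, and decays exponentially in
$\gamma$ for the exponential, algebraic, and polynomial families.
\end{abstract}

\noindent\textbf{Keywords:}
Nesterov acceleration; transition parameters; worst-case analysis; lower bounds;
accelerated forward-backward algorithms

\section{Introduction}

\subsection{Problem setting and motivation}

Let $\Phi$ be a $\mu$-strongly convex function on a real Hilbert space, with
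$\mu>0$, minimizer $x^*$, and minimum $\Phi^*$. A continuous model of Nesterov
acceleration is
\begin{equation}\label{dy}
 \ddot x(t)+\delta(t)\dot x(t)+\nabla\Phi(x(t))=0,
 \qquad x(0)=x_0,\quad \dot x(0)=0 .
\end{equation}
The usual choices are $\delta=\gamma/t$ with $\gamma\ge3$ for convex problems
\cite{SBC} and $\delta=2\sqrt\mu$ for strongly convex ones. By translating and
rescaling, we assume from now on that
\[
 \mu=1,\qquad x^*=0,\qquad \Phi^*=0,\qquad \norm{x_0}\le1 .
\]
To return to general units, replace $t$ by $\sqrt\mu\,t$ and the step size $s$ by
$s\mu$, and multiply residuals by $\mu\norm{x_0-x^*}^2$.

He and Fang \cite{HF} join the two regimes by the damping
\begin{equation}\label{eq_delta}
 \delta=\frac{1+\dot S}{S}+S,
\end{equation}
where $S$ is a transition function. We work with the following class.

\begin{assumption}\label{ass}
The function $S:[0,\infty)\to[0,1)$ is $C^2$, increasing, and concave, and:
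\begin{enumerate}
\item[(a)] $S(0)=0$, $\dot S(0)=\kappa\in(0,\frac12]$, $2\dot S+S^2\le1$, and
$\xi:=\int_0^\infty(1-S)\,\dd t<\infty$;
\item[(b)] $\nu:=(1-2\dot S)/S^2$ is nonincreasing on $(0,\infty)$.
\end{enumerate}
\end{assumption}

Condition (a) comes from \cite{HF}. It gives $\delta=\gamma/t+\bigO(1)$ near zero,
with $\gamma=1+1/\kappa$, and $\delta\to2$ at infinity. Condition (b) and the
$C^2$ regularity are additional. They hold for the hyperbolic, exponential,
algebraic, and polynomial families of \cite{HF},
\begin{equation}\label{eq_families}
 \tanh(\kappa t),\qquad 1-e^{-\kappa t},\qquad
 \frac{\kappa t}{\sqrt{1+\kappa^2t^2}},\qquad
 1-\Bigl(1+\frac{\kappa t}{p}\Bigr)^{-p}\quad(p>1),
\end{equation}
as we verify in Section~\ref{sec_compare}. The choice $S=\tanh(t/2)$, for which
$2\dot S+S^2=1$, is called the equality branch.

The Lyapunov estimate of \cite{HF} leads to the constant $\frac12e^\xi$ in front
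of the linear rate. Since $\xi$ is proportional to $\gamma-1$ in each family, this
bound penalizes a gradual transition exponentially. The experiments in \cite{HF}
favor gradual transitions when $\mu$ is small. We ask which of these two
indications the true worst case follows.

\subsection{The two forward-backward schemes}

Let $\Phi=f+g$, where $f$ is $1$-strongly convex with $(1/s)$-Lipschitz gradient,
$0<s<1$, and $g$ is proper, lower semicontinuous, and convex. Put $h=\sqrt s$ and
$t_k=kh$. The sampled coefficients of \cite{HF} are
\[
 \theta_k=h+(1-h)S(t_{k-1}),\qquad a_k=h\theta_k,\qquad \tau_k=h/\theta_k
 \qquad(k\ge1).
\]
Starting from $z_0=x_0$, both schemes use
\begin{equation}\label{al_common}
 y_k=\frac{(1-\tau_k)x_{k-1}+(\tau_k-s)z_{k-1}}{1-s},\qquad
 x_k=(1-\tau_k)x_{k-1}+\tau_kz_k ,
\end{equation}
together with one of the updates
\begin{align}
 x_k&=\prox_{sg}\bigl(y_k-s\nabla f(y_k)\bigr),\tag{I}\\
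 z_k&=\prox_{a_kg}\bigl((1-a_k)z_{k-1}+a_ky_k-a_k\nabla f(y_k)\bigr).\tag{II}
\end{align}
The one-sequence scheme (I) is of FISTA type \cite{BT}, and the two-sequence
scheme (II) is of Auslender--Teboulle--Tseng type \cite{AT,Tseng}. Since
$\tau_1=1$, the point $x_1=z_1$ is a proximal gradient step from $x_0$. From $x_1$
on, these are the iterations of \cite{HF}. The extra first step makes the residual
of (II) bounded in terms of the initial distance alone.

We write $\wI(k)$ and $\wII(k)$ for the supremum of $\Phi(x_k)$ over all Hilbert
spaces and all normalized instances. Likewise, $\omega_\delta(T)$ is the supremum
of $\Phi(x(T))$ over normalized $C^1$ objectives and solutions
$x\in C^1([0,T])\cap C^2((0,T])$ of \eqref{dy}.

\subsection{Existing estimates and their limitations}

Upper bounds for the equality branch appear in \cite{CP,LC,KY}, and \cite{HF}
extends them to the families \eqref{eq_families}. These works do not give matching
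lower bounds. For constant damping, sharp decay exponents are known
\cite{ADR,PT}: the objective exponent is $4/3$ for $\delta=2$, and its best value
$\sqrt2$ occurs at $\delta=3/\sqrt2$. The exact asymptotic rate of Nesterov's
constant-momentum method on smooth problems is found in \cite{PS}. Such exponents
cannot distinguish between transitions with the same limit.

A transition from $3/t$ to $3/\sqrt2$ is provided by the continuous model
\cite{KY2} of the information-theoretic exact method (ITEM) \cite{TD}. Ushiyama
\cite{Ush} bounds its objective residual and derives a forward-backward method
with exponent $\sqrt2$. Corollary~\ref{cor_item} replaces his continuous-time
bound by the exact value.

Exact finite-horizon analysis goes back to Drori and Teboulle \cite{DT}. Taylor,
Hendrickx, and Glineur observed numerically that simple one-dimensional functions
are extremal for gradient descent on strongly convex problems \cite{THG}, as
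proved in \cite{Kim}, and for fast proximal gradient methods on convex problems
\cite{THG2}. Our examples are of the same kind, and our weight $B$ in
Section~\ref{sec_cont} is an inertial analogue of the horizon-dependent
multipliers of \cite{DT}. Quadratic Lyapunov functions for \eqref{dy} are studied
systematically in \cite{MTB}. Subtracting the quadratic part of the objective is
a device used in \cite{TD,Ush}. What we add is an explicit Lyapunov function that
is tight for $\mu>0$, and a proof of the sign condition that it requires.

\subsection{Contributions and organization}

Let $u$ be the trajectory on the quadratic $x^2/2$, that is,
\begin{equation}\label{eq_u}
 \ddot u+\delta\dot u+u=0,\qquad u(0)=1,\quad\dot u(0)=0 .
\end{equation}
For a transition function $S$, define
\begin{equation}\label{eq_MW}
 M(t)=\exp\int_0^tS,\qquad
 W(t)=\exp\Bigl(t-\int_t^\infty\bigl(S^{-1}-1\bigr)\Bigr),
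\end{equation}
and
\begin{equation}\label{eq_CT}
 T_*=\inf\{t>0:u(1+M)\ge2\},\qquad
 C(S)=\sup_{t>0}\Psi(t),\qquad \Psi=\frac{W(Mu-1)}{(M-1)^2}.
\end{equation}
Our results are the following.

\begin{enumerate}
\item[$\bullet$] We prove that
\begin{equation}\label{eq_exact}
 \omega_\delta(T)=\frac{u(T)^2}{2\,(1-u(T)^2)}
\end{equation}
for every $C^1$ damping $\gamma/t+\bigO(1)$, $\gamma\ge3$, with
$3\dot\delta+\delta^2\ge9/2$ on $(0,T]$ (Theorem~\ref{thm_riccati}). The formula
also holds under Assumption~\ref{ass} for $0<T\le T_*$ (Theorem~\ref{thm_trans}).

\item[$\bullet$] Under Assumption~\ref{ass}, the worst cases of both schemes
converge to \eqref{eq_exact} as $h\to0$ for $0<T\le T_*$. At later times, that of
(II) lies asymptotically between $C(S)/W(T)$ and $5C(S)/W(T)$. Moreover,
$(1-h)^{-k}\wII(k)\to C(S)$ as $h\to0$ and $kh\to\infty$
(Theorem~\ref{thm_disc}).

\item[$\bullet$] We evaluate $C(S)$ for large $\gamma$
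(Theorem~\ref{thm_const}). It tends to $1$ for the hyperbolic family and to $0$
exponentially for the other three, whereas $\frac12e^\xi$ grows exponentially in
all four cases. On the equality branch the estimate of \cite{HF} is sharp for (II).
\end{enumerate}

The discrete constants are exact only in the limit $h\to0$. For the dynamic and
for scheme (I), we prove no lower bound after $T_*$, unless the Riccati inequality
holds up to the horizon. Section~\ref{sec_cont} treats the dynamic,
Section~\ref{sec_disc} the schemes, and Section~\ref{sec_compare} the four
families.

\section{Exact worst cases of the continuous-time dynamics}\label{sec_cont}

We first build a Lyapunov function around the expected worst trajectory. Its
monotonicity reduces to the sign of one scalar function, which we then establish
under each of our two hypotheses. Throughout, we write
\[
 \widetilde\Phi:=\Phi-\tfrac12\norm{\cdot}^2 .
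\]
This function is convex and nonnegative, and $\widetilde\Phi(0)=0$.

\subsection{A horizon-dependent Lyapunov function}

Let $\delta\in C^1((0,T])$, with $\delta(t)-\gamma/t$ bounded for some
$\gamma\ge3$. Let $P>0$ solve $\dot P=\delta P$, so that $P$ is asymptotic to a
positive multiple of $t^\gamma$ at zero. The solution of \eqref{eq_u} is the unique
continuous solution of the Volterra equation
$u(t)=1-\int_0^tP(r)^{-1}\int_0^rPu$.

Suppose in this subsection that $u>0$ on $[0,T]$. Then $\dot u<0$ on $(0,T]$. Set
$m:=1/u(T)-1>0$, fix $b\ge2m$, and define
\[
 \varphi=(1+b)u-1,\qquad
 \tilde u(t)=u(t)\int_t^T\frac{\dd r}{Pu^2},\qquad
 N(t)=\int_0^tP\tilde u\,\dd r .
\]
The function $\varphi$ decreases from $b$ to $\varphi(T)=(b-m)/(1+m)>0$. The
function $\tilde u$ solves the differential equation in \eqref{eq_u} and vanishes
at $T$. Also, $\dot N>0$ on $(0,T)$, and $\dot N\sim t/(\gamma-1)$ at zero.

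The function $P\dot{\tilde u}$ has derivative $-\dot N$. It tends to $-1$ at zero
and equals $-1/u(T)$ at $T$. Hence
\begin{equation}\label{eq_pair}
 \ddot\varphi+\delta\dot\varphi+\varphi=-1,\qquad
 \ddot N-\delta\dot N+N=-1,\qquad N(T)=m,\quad\dot N(T)=0 .
\end{equation}
These two equations have the first integral
\begin{equation}\label{eq_first}
 \dot N\dot\varphi+N\varphi+N+\varphi=b .
\end{equation}
Indeed, the left side has derivative zero and tends to $b$ as $t\downarrow0$.

We introduce the nondecreasing weight $B:=N/\varphi$, the functions
\[
 G:=\tfrac23\delta N\varphi-\dot N\varphi+N\dot\varphi
   =\varphi^2\bigl(\tfrac23\delta B-\dot B\bigr),\qquad
 K:=b-2N-\frac{\dot N^2\varphi}{N},
\]
and the energy
\begin{equation}\label{eq_energy}
 \cE(t;F,x,v):=BF+\frac1{2B}\norm{Bv+\dot Bx}^2+\frac{K}{2\varphi^2}\norm x^2 .
\end{equation}

\begin{proposition}\label{prop_lyap}
Let $x$ be any $C^2$ curve on $(0,T]$, let $q:=-(\ddot x+\delta\dot x+x)$, and let
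$F$ satisfy $\dot F=\ip q{\dot x}$. With $Y:=x/\varphi$,
\begin{equation}\label{eq_Edot}
 \frac{\dd}{\dd t}\cE(t;F,x,\dot x)
 =-\tfrac32G\norm{\dot Y}^2-\dot B\bigl(\ip qx-F\bigr).
\end{equation}
If $G\ge0$ on $(0,T]$ for $b=m(m+2)$, then \eqref{eq_exact} holds.
\end{proposition}

\begin{proof}
Since $Bx=NY$, we have
\begin{equation}\label{eq_EY}
 \cE=BF+\tfrac12N\varphi\norm{\dot Y}^2+\dot N\varphi\ip Y{\dot Y}
 +\tfrac12(b-2N)\norm Y^2
\end{equation}
and
\[
 \frac{\dd}{\dd t}(BF)=\ip q{\dot NY+N\dot Y}-\dot B\bigl(\ip qx-F\bigr).
\]
By \eqref{eq_pair}, $q=Y-\varphi\ddot Y-(2\dot\varphi+\delta\varphi)\dot Y$.
Differentiate \eqref{eq_EY} and substitute. The terms with $\ddot Y$ cancel, as do
those with $\norm Y^2$. The coefficient of $\ip Y{\dot Y}$ is
\[
 b-N+\varphi(\ddot N-\delta\dot N)-\dot N\dot\varphi ,
\]
which vanishes by \eqref{eq_pair} and \eqref{eq_first}. The coefficient of
$\norm{\dot Y}^2$ is
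$\frac32(\dot N\varphi-N\dot\varphi)-\delta N\varphi=-\frac32G$. This proves
\eqref{eq_Edot}.

Now let $b=m(m+2)=u(T)^{-2}-1$, so that the right side of \eqref{eq_exact} is
$1/(2b)$. For a solution of \eqref{dy}, take $F=\widetilde\Phi(x)$. Then
$q=\nabla\widetilde\Phi(x)$, and convexity gives $\ip qx\ge F$. Thus $\cE$ is
nonincreasing, and \eqref{eq_EY} gives $\cE(0+)=\norm{x_0}^2/(2b)$. At time $T$ we
have $\varphi=N=m$, $B=1$, and $K=m^2$. Therefore
$\Phi(x(T))\le\cE(T)\le1/(2b)$.

For the lower bound, let $0<\varepsilon<m/b$. On $\mathbb R$, take
$\widetilde\Phi(x)=(|x|-\varepsilon/2)/b$ for $|x|\ge\varepsilon$, and
$\widetilde\Phi(x)=x^2/(2b\varepsilon)$ otherwise. The curve $\varphi/b$ starts at
$1$, stays above $\varepsilon$, and solves \eqref{dy}. Its final residual is
\[
 \frac{m^2}{2b^2}+\frac m{b^2}-\frac\varepsilon{2b}=\frac{1-\varepsilon}{2b}.
\]
Letting $\varepsilon\downarrow0$ completes the proof.
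\end{proof}

\subsection{The sign condition and a Riccati inequality}

Set $Q:=P^{1/3}$ and $\cR:=\dot\delta+\frac13\delta^2-\frac32$. The next
proposition is the main step of the analysis.

\begin{proposition}\label{prop_sign}
Let $u>0$ on $[0,T]$, $b\ge2m$, and $0<T_0\le T$. Suppose that $\cR\ge0$ and
$\dot N/Q$ is nonincreasing on $(0,T_0]$, and that $G\ge0$ on $(T_0,T]$. Then
$G\ge0$ on $(0,T]$.
\end{proposition}

\begin{proof}
Put $H:=N\varphi+\varphi-N-\frac23\delta\dot N\varphi$. By \eqref{eq_first},
$K=H+\dot NG/N$. From \eqref{eq_pair} we obtain
\[
 \dot G=\tfrac23\dot\delta N\varphi-\tfrac13\delta(\dot N\varphi+N\dot\varphi)
 +\varphi-N,
\]
and hence
\[
 \dot G+\tfrac13\delta G=H+\tfrac23\cR N\varphi .
\]
Differentiating $K$ and using \eqref{eq_pair} gives
\[
 \dot K=\frac{2\dot N}{N}H-\frac{\dot N^2}{N^2}G .
\]
Eliminating $H$, we arrive at
\begin{equation}\label{eq_system}
 \frac{\dd}{\dd t}(QNG)=QNK+\tfrac23\cR QN^2\varphi,\qquad
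 \frac{\dd}{\dd t}\frac{K}{N^2}=-\frac{3\dot N^2G}{N^4}.
\end{equation}

Near zero, $G/N=\bigO(1/t)$ and $Q=\bigO(t)$, because $\gamma\ge3$. Thus $QG/N$ is
bounded and $QNG\to0$ as $t\downarrow0$. Let $\ell\ge0$ be the least constant such
that $QG/N\ge-\ell$ on $(0,T_0]$. Since $K(T)=b-2m\ge0$, the second equation in
\eqref{eq_system} yields, for $t\le T_0$,
\[
 \frac{K(t)}{N(t)^2}\ge-3\ell\int_t^{T_0}\frac{\dot N}{Q}\,\frac{\dot N}{N^3}\,\dd r
 \ge-\frac{3\ell}{2}\,\frac{\dot N(t)}{Q(t)N(t)^2}.
\]
The first equation then gives
$\frac{\dd}{\dd t}(QNG)\ge-\frac32\ell N\dot N$. Integrating from zero, we find
$QG/N\ge-\frac34\ell$ on $(0,T_0]$. Hence $\ell\le\frac34\ell$, so $\ell=0$.
\end{proof}

\begin{theorem}\label{thm_riccati}
Let $\delta\in C^1((0,T])$, with $\delta(t)-\gamma/t$ bounded for some
$\gamma\ge3$. If
\[
 3\dot\delta+\delta^2\ge\tfrac92\qquad\text{on }(0,T],
\]
then $0<u(T)<1$ and \eqref{eq_exact} holds. The supremum is approached in
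dimension one.
\end{theorem}

\begin{proof}
Let $w$ solve $\ddot w+\delta\dot w+w=0$ with $w(T')=0$ and $\dot w(T')<0$, where
$T'\le T$. The function $\zeta=Q^2w$ satisfies
\[
 \frac{\dd}{\dd t}\frac{\dot\zeta}{Q}=\frac23\,\cR\,\frac\zeta Q .
\]
Going backward from $T'$, the quotient $\dot\zeta/Q$ stays below its negative
value at $T'$ for as long as $\zeta>0$. Hence $\zeta$ is positive and decreasing on
all of $(0,T')$.

If $u$ had a first zero $T'\le T$, this would apply to $w=u$, contradicting
$Q^2u\to0$ at zero. So $u>0$ on $[0,T]$. Taking $w=\tilde u$ shows that
$\dot N/Q=Q^2\tilde u$ is decreasing. Proposition~\ref{prop_sign} with $T_0=T$ and
Proposition~\ref{prop_lyap} now give the result.
\end{proof}

\begin{corollary}\label{cor_item}
For the ITEM damping $\delta(t)=\frac3{\sqrt2}\coth(t/\sqrt2)$ and every $T>0$,
\[
 \omega_\delta(T)=\frac{2}{(c-1)(c+3)},\qquad c=\cosh(T/\sqrt2).
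\]
For $\delta(t)=\gamma/t$ with $\gamma>3$, formula \eqref{eq_exact} holds whenever
$T^2\le2\gamma(\gamma-3)/9$.
\end{corollary}

\begin{proof}
In the first case $3\dot\delta+\delta^2=9/2$ and $u(t)=2/(1+\cosh(t/\sqrt2))$. In
the second case $3\dot\delta+\delta^2=\gamma(\gamma-3)/t^2$.
\end{proof}

\begin{remark}
In our variables, the bound of \cite[Theorem~2]{Ush} for the ITEM dynamic is
$(3c-1)/((c-1)(c+1)^2)$. It exceeds the exact value for every $T>0$, by a factor
tending to $3/2$. For constant damping, the Riccati inequality becomes
$\delta\ge3/\sqrt2$, the threshold found in \cite{ADR}.
\end{remark}

\subsection{Transition damping coefficients}

Let Assumption~\ref{ass} hold, and let $\delta$ be given by \eqref{eq_delta}. Since
$\delta\to2$, the Riccati inequality eventually fails. We nevertheless obtain
exactness up to $T_*$. Define
\[
 \sigma:=M-1,\qquad \varrho:=\frac{W}{S^2M^2},\qquad
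 T_0:=\inf\{t>0:\nu(t)\le2\}.
\]
We have $\dot W=W/S$, $W(0+)=0$, and $\dot\sigma=SM$. We may take $P=WSM$, so that
$Q=\varrho^{1/3}SM$. Substituting $2\dot S=1-\nu S^2$ gives
\begin{equation}\label{eq_nu}
 \frac{\dot\varrho}{\varrho}=(\nu-2)S,\qquad
 \frac23\delta-\frac1S=\frac{(2-\nu)S}{3},\qquad
 \cR=\frac{(\nu-2)(2\nu-1)S^2}{6}-\frac{S\dot\nu}{2}.
\end{equation}
As $\nu\to1$ at infinity, $T_0$ is finite. The weight $\varrho$ is bounded,
increases on $(0,T_0]$, and is nonincreasing afterward. If $\kappa<1/2$, then
$\nu(0+)=\infty$ and $T_0>0$.

If $\ddot w+\delta\dot w+w=0$, then $z=w+S\dot w$ satisfies $\dot z=-Sz$. Hence
$M(w+S\dot w)$ is a constant, and $\frac{\dd}{\dd t}(Ww)$ is that constant times
$\varrho\dot\sigma$. In particular, regarding $\varrho$ as a function of $\sigma$,
\begin{equation}\label{eq_moments}
 u+S\dot u=\frac1M,\qquad
 Wu=\int_0^\sigma\varrho(r)\,\dd r,\qquad
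 W=\int_0^\sigma(1+r)\varrho(r)\,\dd r .
\end{equation}
So $u>0$, and $1/u-1$ is the mean of the weight $\varrho$ on $[0,\sigma]$.
Furthermore,
\begin{equation}\label{eq_Psi}
 \Psi=\frac1{\sigma^2}\int_0^\sigma(\sigma-r)\varrho(r)\,\dd r
 \le\tfrac12\sup\varrho .
\end{equation}

\begin{proposition}\label{prop_switch}
If $T_0=0$, then $T_*=0$ and $C(S)=\frac12\varrho(0+)$. If $T_0>0$, then
$T_0<T_*<\infty$. In that case, $m=1/u(T)-1$ satisfies $2m\ge\sigma(T)$ for
$0<T\le T_*$, and at $T=T_*$ we have
\begin{equation}\label{eq_Cstar}
 2m=\sigma(T_*),\qquad C(S)=\Psi(T_*)=\frac{W(T_*)}{4m(1+m)} .
\end{equation}
\end{proposition}

\begin{proof}
Let
\[
 I(\sigma):=\int_0^\sigma(2r-\sigma)\varrho(r)\,\dd r=W\bigl(2-u(1+M)\bigr).
\]
With primes denoting $\sigma$-derivatives,
\[
 \Psi'=\frac I{\sigma^3},\qquad I'=\sigma\varrho-\int_0^\sigma\varrho,\qquad
 I''=\sigma\varrho',\qquad I(0)=I'(0+)=0 .
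\]
If $T_0=0$, then $I\le0$, so $T_*=0$ and $\sup\Psi=\Psi(0+)=\frac12\varrho(0+)$.
If $T_0>0$, then $I$ is positive up to $\sigma(T_0)$ and concave afterward. Since
$\sigma\varrho\to e^\xi$ at infinity, $I'\to-\infty$. Thus $I$ has exactly one
positive zero, at $\sigma(T_*)$, and $\Psi$ is maximal there. The remaining claims
follow from $I=Wu\,(2m-\sigma)$ and \eqref{eq_CT}.
\end{proof}

\begin{theorem}\label{thm_trans}
Let Assumption~\ref{ass} hold, and let $0<T\le T_*$. For every $b\ge2m$,
\begin{equation}\label{eq_B}
 0\le\frac{\dot B}{B}\le\min\Bigl\{\frac23\delta,\frac1S\Bigr\}
 \qquad\text{on }(0,T].
\end{equation}
Consequently, \eqref{eq_exact} holds for the damping \eqref{eq_delta}.
\end{theorem}

\begin{proof}
The quantity
\[
 \frac{\dot B}{B}=\frac{\dot N}{N}-\frac{\dot u}{u-1/(1+b)}
\]
is nonnegative and nonincreasing in $b$. It therefore suffices to treat $b=2m$.
Let $\bar\varrho=\varrho/(Wu)(T)$, a probability density on $[0,\sigma(T)]$ with
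mean $m$, and let $X=W\varphi/(Wu)(T)$. By \eqref{eq_moments}, and by the
observation preceding it applied to $\tilde u$,
\[
 X'=(2m-\sigma)\bar\varrho,\qquad
 N'=\int_\sigma^{\sigma(T)}\bar\varrho(r)\,\dd r,\qquad X(T)=N(T)=m .
\]
Here the constant factor in $N'$ is fixed by $N(T)=m$.

Suppose first that $T>T_0$, and consider the interval $[T_0,T]$. There
$\bar\varrho$ is nonincreasing, so Proposition~\ref{prop_switch} gives
\[
 0\le N'\le(\sigma(T)-\sigma)\bar\varrho\le X' .
\]
As $X$ and $N$ agree at $T$, it follows that $0<X\le N$, and therefore
$N'/N\le X'/X$. Since $N/X$ is a constant multiple of $B/W$, this says
$\dot B/B\le1/S$. By \eqref{eq_nu}, $1/S\le\frac23\delta$ on this interval. Thus
\eqref{eq_B} holds there, and $G\ge0$.

On $(0,\min\{T_0,T\}]$ we have $\nu\ge2$ and $\dot\nu\le0$, so $\cR\ge0$. Also,
$\dot N/Q=N'/\varrho^{1/3}$ is nonincreasing. Proposition~\ref{prop_sign} gives
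$\dot B/B\le\frac23\delta$, and here $\frac23\delta\le1/S$. This proves
\eqref{eq_B}, and Proposition~\ref{prop_lyap} gives \eqref{eq_exact}.
\end{proof}

The bound $\dot B/B\le1/S$ is not needed for the dynamic itself. It is the
property that allows the same energy to be used for scheme (II).

\section{Sharp estimates for the forward-backward schemes}\label{sec_disc}

Assumption~\ref{ass} is in force throughout this section. We put
\[
 F_k=\widetilde\Phi(x_k),\qquad v_k=\frac{x_k-x_{k-1}}h,\qquad
 M_k=\prod_{i=1}^k\frac1{1-a_i},\qquad A_k=\theta_k^2M_k .
\]
We use one result of \cite[Theorems~3.2 and~3.3]{HF}: for both schemes, the
sequence
\begin{equation}\label{eq_HF}
 A_k\Phi(x_k)+\tfrac12M_k\norm{z_k}^2,\qquad k\ge1,
\end{equation}
is nonincreasing. Its first term is at most $1/2$, by the standard proximal
gradient inequality $s\Phi(x_1)+\frac12\norm{x_1}^2\le\frac12(1-s)\norm{x_0}^2$.
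Since $x_k$ is a convex combination of $z_1,\dots,z_k$, and
$\theta_kv_k=z_k-x_{k-1}$, we obtain
\begin{equation}\label{eq_apriori}
 \theta_k^2\Phi(x_k)+\tfrac12\norm{z_k}^2\le\tfrac12,\qquad
 \norm{x_k}\le1,\qquad \theta_k\norm{v_k}\le2 .
\end{equation}
We also record that
\begin{equation}\label{eq_products}
 \frac{1-a_k}{1-h}=1+h\bigl(1-S(t_{k-1})\bigr),\qquad
 \frac{1-\tau_k}{1-h}=1-\frac{h\bigl(1-S(t_{k-1})\bigr)}{\theta_k}.
\end{equation}
The first identity gives $(1-h)^kA_k\to e^{-\xi}$ as $h\to0$ and $kh\to\infty$.
This is the source of the constant $\frac12e^\xi$ quoted in the introduction.

\subsection{Transfer of the continuous energy estimate}

For a state $(F,x,v)$ at time $t$, put $z=x+Sv$ and
\[
 U=F+\tfrac12\norm x^2+\tfrac12\norm v^2,\qquad V=S^2F+\tfrac12\norm z^2 .
\]
Given $C^1$ functions $\alpha_1,\alpha_2,\alpha_3$ of time, define
\begin{align*}
 \cL&=\alpha_1U+\alpha_2V+\tfrac12\alpha_3\norm x^2,\\
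 \cD&=\dot\alpha_1U+\dot\alpha_2V+\tfrac12\dot\alpha_3\norm x^2
 -\alpha_1\delta\norm v^2-\alpha_2S\bigl(\nu S^2F+\norm z^2\bigr)+\alpha_3\ip xv .
\end{align*}
Along any curve as in Proposition~\ref{prop_lyap}, with $v=\dot x$, we have
$\dot z=-Sz-Sq$, and differentiation gives
\begin{equation}\label{eq_Ldot}
 \dot\cL=\cD-\alpha_2S\bigl(\ip qx-F\bigr).
\end{equation}
A subscript $k$ on $U,V,\cL,\cD$, or $\cE$ denotes evaluation at
$(t_k;F_k,x_k,v_k)$. On compact subintervals of $(0,\infty)$, the vector
$x_k+S(t_k)v_k$ differs from $z_k$ by $\bigO(h)$. All error terms below are uniform
over normalized instances.

\begin{proposition}\label{prop_transfer}
Let $0<\eta<T$, and let $\alpha_1,\alpha_2,\alpha_3\in C^1([\eta,T])$ with
$\alpha_1,\alpha_2\ge0$. For both schemes, as $h\to0$,
\[
 \cL_k\le\cL_j+h\sum_{i=j}^{k-1}\cD_i+o(1),
\]
uniformly for $\eta\le t_j\le t_k\le T$.
\end{proposition}

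\begin{proof}
Let $\tilde f=f-\frac12\norm\cdot^2$. This function is convex, with
$(1/s-1)$-Lipschitz gradient. By \eqref{al_common} and the optimality condition of
the proximal step, both schemes satisfy
\begin{equation}\label{eq_q}
 z_k=(1-a_k)z_{k-1}-a_kq_k,
\end{equation}
where $q_k-\nabla\tilde f(y_k)$ belongs to $\partial g(x_k)$ for (I) and to
$\partial g(z_k)$ for (II). For $k\ge2$ and any $w\in\operatorname{dom}g$, we have
\begin{equation}\label{eq_basic}
 F_k\le(1-\tau_k)F_{k-1}+\tau_k\widetilde\Phi(w)+\tau_k\ip{q_k}{z_k-w}
 +\frac{1-s}{2s}\norm{x_k-y_k}^2 .
\end{equation}
For $\tilde f$, this follows from the descent lemma at $y_k$ and the gradient
inequalities toward $x_{k-1}$ and $w$. For $g$ in scheme (I), we use the
subgradient inequalities toward the same two points. In scheme (II), we use
$g(x_k)\le(1-\tau_k)g(x_{k-1})+\tau_kg(z_k)$ and the subgradient inequality from
$z_k$ toward $w$.

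Write $a=a_k$ and
\[
 d=z_{k-1}-x_{k-1}=(\theta_{k-1}-h)v_{k-1},\qquad d^+=z_k-x_{k-1}=\theta_kv_k .
\]
Then $x_k-y_k=\tau_k\bigl(d^+-\frac{1-a}{1-s}d\bigr)$ and
$\theta_k^2\tau_kq_k=(1-a)z_{k-1}-z_k$. Multiply \eqref{eq_basic} by $\theta_k^2$
and expand. For both $w=x_{k-1}$ and $w=0$, the terms with $\ip d{d^+}$ cancel.
The choice $w=x_{k-1}$ gives
\[
 \theta_k^2\Phi(x_k)+\tfrac12\norm{d^+}^2
 \le\theta_k^2\Phi(x_{k-1})+\frac{(1-a)^2}{2(1-s)}\norm d^2 ,
\]
and $w=0$ gives
\begin{align*}
 \widehat V_k&:=\theta_k^2F_k+\frac{1+a}2\norm{z_k}^2-\frac{a-s}2\norm{d^+}^2\\
 &\le(\theta_k^2-a)F_{k-1}+\frac{1-a}2\norm{z_{k-1}}^2
 -\frac{(1-a)(a-s)}{2(1-s)}\norm d^2 .
\end{align*}

On $[\eta,T]$, all states are bounded by \eqref{eq_apriori}. Moreover,
$\theta_k=S(t_k)+\bigO(h)$ and
$\theta_k-\theta_{k-1}=h\dot S(t_k)+\bigO(h^2)$. Hence
$\widehat V_k=V_k+\bigO(h)$, and with coefficients evaluated at $t_{k-1}$,
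\begin{align*}
 U_k-U_{k-1}&\le-h\delta\norm{v_{k-1}}^2+\bigO(h^2),\\
 \widehat V_k-\widehat V_{k-1}&\le-hS\bigl(\nu S^2F_{k-1}+\norm{z_{k-1}}^2\bigr)
 +\bigO(h^2),\\
 \tfrac12\norm{x_k}^2-\tfrac12\norm{x_{k-1}}^2&=h\ip{x_k}{v_k}+\bigO(h^2).
\end{align*}
Multiply these relations by $\alpha_1(t_k)$, $\alpha_2(t_k)$, and $\alpha_3(t_k)$,
and sum by parts. The increments of $\alpha_i$ are $h\dot\alpha_i+o(h)$, and
shifting the index in the sum of the terms $h\alpha_3\ip{x_k}{v_k}$ costs
$\bigO(h)$. The assertion follows.
\end{proof}

The remaining difficulty is the initial layer, where the coefficients are
singular.

\begin{proposition}\label{prop_start}
Let $0<T\le T_*$, $b\ge2m$, and $k=\lfloor T/h\rfloor$. For both schemes,
\[
 \cE(T;F_k,x_k,v_k)\le\frac1{2b}+o(1)\qquad\text{as }h\to0 .
\]
\end{proposition}

\begin{proof}
The energy \eqref{eq_energy} equals $\cL$ for
\[
 \alpha_1=B-S\dot B,\qquad \alpha_2=\frac{\dot B}S,\qquad
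 \alpha_3=\frac{\dot B^2}B+\frac K{\varphi^2}-\alpha_1-\alpha_2 .
\]
By \eqref{eq_B}, $\alpha_1,\alpha_2\ge0$. The values of $F$, $x$, and $\dot x$ at a
given time are arbitrary in \eqref{eq_Edot} and \eqref{eq_Ldot}. Comparing these
identities gives
\[
 \cD=-\tfrac32G\,\norm{v/\varphi-\dot\varphi x/\varphi^2}^2\le0 .
\]
By Proposition~\ref{prop_transfer}, it suffices to find an early index at which
$\cE$ is almost at most $1/(2b)$.

Put $c=\frac12-\kappa$. As $t\downarrow0$, we have $B\sim\kappa t^2/(2b)$,
$\dot B\sim\kappa t/b$, and $K\to(1-2\kappa)b$. Therefore
\[
 b\alpha_1/S^2\to c/\kappa,\qquad b\alpha_2\to1,\qquad \alpha_3\to0 .
\]
Fix a small $\eta>0$. By \eqref{eq_apriori}, for $t_j\in[\eta^2,\eta]$ we have
$V_j\le\frac12+\bigO(h)$ and $S^2U_j\le\frac52+\bigO(h)$. Thus
\begin{equation}\label{eq_early}
 b\,\cE_j\le\frac12+\frac c\kappa S(t_j)^2U_j+\epsilon(\eta)+o(1),
\end{equation}
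where $\epsilon(\eta)\to0$ as $\eta\to0$.

To control the middle term, apply Proposition~\ref{prop_transfer} on
$[\eta^2,\eta]$ with the different multipliers $(cS^2,1,0)$. Using
$0\le\dot S\le\kappa$, $S\delta\ge1+\dot S$, and $\norm x\le1$, we find
\[
 \cD\le-cS\bigl(F+\norm v^2\bigr)+\tfrac12cS\norm x^2\le-cSU+1 .
\]
For small $h$, the corresponding $\cL$ lies in $[0,2]$. Hence
$h\sum cS(t_i)U_i\le3$, where the sum runs over the grid points of
$[\eta^2,\eta]$ other than the last. Since $S(t)\le t/2$, the corresponding sum
$h\sum1/S(t_i)$ is at least $\log(1/\eta)$. Some index $j$ therefore satisfies
$cS(t_j)^2U_j\le3/\log(1/\eta)$.

Insert this index in \eqref{eq_early}, and apply Proposition~\ref{prop_transfer}
to $\cE$ on $[\eta^2,T]$. The result follows by letting first $h\to0$ and then
$\eta\to0$.
\end{proof}

\subsection{Matching upper and lower bounds}

\begin{theorem}\label{thm_disc}
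Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] If $0<T\le T_*$, then
\[
 \lim_{h\to0}\wI(\lfloor T/h\rfloor)=\lim_{h\to0}\wII(\lfloor T/h\rfloor)
 =\frac{u(T)^2}{2\,(1-u(T)^2)} .
\]
\item[(ii)] If $T>T_*$, then
\[
 \frac{C(S)}{W(T)}\le\liminf_{h\to0}\wII(\lfloor T/h\rfloor)
 \le\limsup_{h\to0}\wII(\lfloor T/h\rfloor)\le\frac{5\,C(S)}{W(T)} .
\]
\item[(iii)] For each fixed $h\in(0,1)$, the sequence $(1-h)^{-k}\wII(k)$,
$k\ge1$, is bounded above and bounded away from zero. Moreover,
\[
 \lim_{h\to0,\ kh\to\infty}(1-h)^{-k}\,\wII(k)=C(S).
\]
\end{enumerate}
The upper bounds in (ii) and (iii) also hold for scheme (I). All lower bounds are
given by $f(x)=x^2/2$ and $g(x)=|x|/b$ on $\mathbb R$, for suitable $b>0$.
\end{theorem}

\begin{proof}
We abbreviate $C=C(S)$.

\emph{Lower bounds.}
Apply (II) to the stated instance with $x_0=1$. Soft thresholding and induction
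give
\[
 z_k=\frac1b\Bigl(\frac{1+b}{M_k}-1\Bigr)_+ .
\]
As $h\to0$, $M_k-M(t_k)\to0$ uniformly on bounded time intervals. For
$t_k\le\eta$, both $z_k$ and $x_k$ are close to $1$ when $\eta$ is small. On
$[\eta,T]$, the recursion for $x_k$ is a stable Euler scheme for $S\dot x=z-x$.
Using \eqref{eq_moments}, we conclude that
\begin{equation}\label{eq_xlim}
 x_{\lfloor T/h\rfloor}\to\frac1{bW(T)}\int_0^{\sigma(T)}(b-r)_+\,\varrho(r)\,\dd r .
\end{equation}

For (i), take $b=m(m+2)$. By Proposition~\ref{prop_switch}, $b>\sigma(T)$. The
limit in \eqref{eq_xlim} is then $\varphi(T)/b=m/b$, and the residual tends to
$1/(2b)$. For small $h$, all $x_k$ and $z_k$ with $t_k\le T$ are positive, so
$\partial g(x_k)=\partial g(z_k)$. By \eqref{eq_q}, scheme (I) produces the same
iterates.

For (ii), take $b=\sigma(t)$ with $0<t\le T$. By \eqref{eq_Psi} and
\eqref{eq_xlim}, $g(x_{\lfloor T/h\rfloor})\to\Psi(t)/W(T)$. Taking the supremum
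over $t\le T$ gives $C/W(T)$.

For (iii), use the same instance and let $j=\lfloor t/h\rfloor$. Since
$z_i\ge0$, \eqref{eq_products} gives, for every $k\ge j$,
\[
 (1-h)^{-k}\Phi(x_k)\ge(1-h)^{-j}g(x_j)
 \prod_{i>j}\Bigl(1-\frac{h(1-S(t_{i-1}))}{\theta_i}\Bigr).
\]
The product tends to $\exp(-\int_t^\infty(S^{-1}-1))=W(t)e^{-t}$, and
$g(x_j)\to\Psi(t)/W(t)$. Thus the right side tends to $\Psi(t)$, which can be
chosen arbitrarily close to $C$. For fixed $h$, use the same inequality with $j=1$
and $b$ so large that $x_1>0$. The product is positive because its factors are
positive and $\xi<\infty$.

\emph{Upper bound before the switching time.}
Apply Proposition~\ref{prop_start} with $b=m(m+2)$. As in
Proposition~\ref{prop_lyap}, $\cE(T;F_k,x_k,v_k)\ge\Phi(x_k)$. This completes (i).

\emph{Upper bound after the switching time.}
Consider
\[
 \cT:=W\Bigl(F+\frac{\norm z^2}{2S^2}\Bigr),
\]
which is $\cL$ for the multipliers $(0,W/S^2,0)$. For this choice,
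\begin{equation}\label{eq_DT}
 \cD=-\frac{W}{2S}(2-\nu)\norm z^2\le0\qquad\text{for }t\ge T_0 .
\end{equation}

Suppose that $T_*>0$, and apply Proposition~\ref{prop_start} with $T=T_*$ and
$b=2m=\sigma(T_*)$. At $T_*$ we have $K=0$, $B=1+m$, and
$\varphi+S\dot\varphi=(1+b)/M-1=0$, so that $\dot B/B=1/S$. Hence
$\cE=(1+m)\cT/W$ at that time. By \eqref{eq_Cstar}, $\cT_k\le C+o(1)$ for
$k=\lfloor T_*/h\rfloor$. If $T_*=0$, we start instead at a small time $\eta$.
There \eqref{eq_apriori} gives $\cT_k\le W(\eta)/(2S(\eta)^2)+o(1)$, and the first
term tends to $\frac12\varrho(0+)=C$ as $\eta\to0$.

In either case, Proposition~\ref{prop_transfer} and \eqref{eq_DT} yield
\begin{equation}\label{eq_tail}
 \cT_k\le C+o(1),
\end{equation}
uniformly for $t_k$ in compact subsets of $[T_*,\infty)\cap(0,\infty)$.

It remains to bound $\norm{x_k}$, which we do through $z_k$ as in
\cite[Theorem~2]{Ush}. Put $r(t)=\sqrt{2C/W(t)}$. By \eqref{eq_tail},
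$\norm{z_k}\le r(t_k)+o(1)$, and hence
\[
 \norm{x_k}\le(1-\tau_k)\norm{x_{k-1}}+\tau_k\bigl(r(t_k)+o(1)\bigr).
\]
This is an Euler scheme for $S\dot y=r-y$, an equation solved by $y=2r$. The
inequality $\norm{x_k}\le2r(t_k)+o(1)$ holds at the starting time. If $T_*>0$, this
follows from (i) and \eqref{eq_Cstar}, since
\[
 \tfrac12\norm{x_k}^2\le\frac1{2m(m+2)}+o(1)\le\frac{2C}{W(T_*)}+o(1).
\]
If $T_*=0$, it follows from $\norm{x_k}\le1$ and $r(0+)=\infty$. By comparison, the
inequality persists up to time $T$. Thus $\frac12\norm{x_k}^2\le4C/W(T)+o(1)$ and
$F_k\le C/W(T)+o(1)$ for $k=\lfloor T/h\rfloor$. This completes (ii).

\emph{The limiting constant.}
Fix $0<\varepsilon<1/2$, and choose $T_1>T_*$ with $\nu\le1+\varepsilon$ on
$[T_1,\infty)$. Let $\lambda$ solve
\[
 S\dot\lambda=\lambda-\frac{\lambda^2}{1-\varepsilon},\qquad
 \lambda(T_1)=\varepsilon\min\{1,1/W(T_1)\}.
\]
Then $\lambda$ increases to $1-\varepsilon$. For
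$\cL=\cT+\frac12\lambda W\norm x^2$ and $t\ge T_1$,
\[
 \cD=-\frac W{2S}\Bigl[(2-\nu)\norm z^2-2\lambda\ip xz
 +\frac{\lambda^2}{1-\varepsilon}\norm x^2\Bigr]\le0 .
\]
Take $T_2>T_1$ so large that $\lambda(T_2)>1-2\varepsilon$, and put
$j=\lfloor T_2/h\rfloor$. From \eqref{eq_tail}, $\norm{x_k}\le1$, and
Proposition~\ref{prop_transfer},
\[
 \Phi(x_j)+\frac{\norm{z_j}^2}{2\theta_j^2}
 \le\frac{C+\varepsilon}{(1-2\varepsilon)W(T_2)}+o(1).
\]
For $k\ge j$, we use the monotonicity of \eqref{eq_HF}, the inequality
$\theta_j\le\theta_k$, and \eqref{eq_products}. They give
\[
 \limsup_{h\to0}\ \sup_{k\ge j}\ (1-h)^{-k}\Phi(x_k)
 \le\frac{C+\varepsilon}{1-2\varepsilon}\cdot\frac{e^{T_2}}{W(T_2)}
 \exp\int_{T_2}^\infty(1-S),
\]
uniformly over instances. The last two factors tend to $1$ as $T_2\to\infty$, and
$\varepsilon$ is arbitrary. Finally, for fixed $h$, \eqref{eq_HF} and
\eqref{eq_products} give $(1-h)^{-k}\Phi(x_k)\le e^{h+\xi}/(2h^2)$. This completes
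(iii).
\end{proof}

\begin{remark}
In the example, $z_k$ reaches the minimizer after finitely many steps. From then
on, scheme (II) only multiplies $x_k$ by $1-\tau_k$, and the kink of $g$ makes the
residual proportional to $x_k$. This mechanism is specific to (II). In view of the
exponent $4/3$ for $\delta=2$ \cite{ADR,PT}, we do not expect the lower bounds in
(ii) and (iii) to extend to scheme (I).
\end{remark}

\section{Comparison of the transition families}\label{sec_compare}

We now evaluate the sharp constant. For a slow transition it is governed by
\[
 \Lambda(S):=\int_0^\infty\bigl(\min\{2S,1/S\}-1\bigr)\,\dd t .
\]
The entry $2S$ is the decay rate of $M^{-2}$, and $1/S$ is the averaging rate of
scheme (II). Their minimum exceeds the limiting value $1$ whenever $1/2<S<1$. Time
spent in this range therefore improves the constant.

\begin{theorem}\label{thm_const}
Let Assumption~\ref{ass} hold with $\gamma>3$. Then
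\[
 C(S)\le\frac{\gamma-1}{\gamma-3}\,e^{-\Lambda(S)},\qquad
 \Lambda(S)\le\sqrt2\,\xi .
\]
Moreover, $C(S)e^{\Lambda(S)}\to1$ as $\gamma\to\infty$, uniformly over all such
$S$. In particular, $C(S)\ge(1-o(1))\,e^{-\sqrt2\,\xi}$.
\end{theorem}

\begin{proof}
The derivative of $\log(W/M^2)$ is $1/S-2S$. Hence $W/M^2$ is maximal at the time
$\bar t$ where $S=1/\sqrt2$, and \eqref{eq_MW} shows that its maximum is
$e^{-\Lambda}$. The weight $\varrho$ is maximal at $T_0$, where
$2S^2=1-2\dot S\ge1-2\kappa$. Thus
$\sup\varrho\le2e^{-\Lambda}/(1-2\kappa)$, and \eqref{eq_Psi} gives the first
bound. The second follows from $\min\{2S,1/S\}-1\le\sqrt2(1-S)$ for $0<S<1$.

For the limit, put $\ell=\kappa^{-1/3}$, and note that
$\bar t\ge1/(\sqrt2\kappa)>\ell$ for small $\kappa$. On $[\bar t-\ell,\bar t\,]$ we
have $0\le1/\sqrt2-S\le\kappa\ell$. There $1/S-2S=\bigO(\kappa\ell)$ and
$S\ge1/2$. Consequently,
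\[
 \varrho\ge2e^{-\Lambda-\bigO(\kappa\ell^2)}\quad\text{on }[\bar t-\ell,\bar t\,],
 \qquad
 \frac{\sigma(\bar t-\ell)}{\sigma(\bar t\,)}\le\frac{M(\bar t-\ell)}{M(\bar t\,)}
 \le e^{-\ell/2}.
\]
By \eqref{eq_Psi},
\[
 C(S)\ge\Psi(\bar t\,)\ge e^{-\Lambda-\bigO(\kappa^{1/3})}\bigl(1-e^{-\ell/2}\bigr)^2,
\]
with an absolute implied constant. This proves the limit.
\end{proof}

\begin{corollary}\label{cor_families}
All four families \eqref{eq_families} satisfy Assumption~\ref{ass}. Put
$n=\gamma-1$.
\begin{enumerate}
\item[(i)] For the hyperbolic family, $C(S)=2$ when $\gamma=3$. When $\gamma>3$,
\[
 C(S)\le\frac{(n-2)^{(n-2)/2}\,n^{n/2}}{(n-1)^{n-1}}<2 ,
\]
and $C(S)\to1$ as $\gamma\to\infty$.
\item[(ii)] For the other three families, with $p$ fixed,
$C(S)\sim e^{-n\Lambda_0}$ as $\gamma\to\infty$, where
\begin{align*}
 \Lambda_0^{\rm exp}&=\log(2+2\sqrt2)-\sqrt2=0.1603\ldots,\\
 \Lambda_0^{\rm alg}&=\log(1+\sqrt2)+\sqrt2-2=0.2955\ldots,\\
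 \Lambda_0^{\rm poly}&=\int_0^1\frac{\min\{2r,1/r\}-1}{(1-r)^{1+1/p}}\,\dd r
 \ge2^{1/p}\Lambda_0^{\rm exp}.
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (a) is verified in \cite[Corollaries~2.8 and~3.4]{HF}. In each family
$\dot S=\kappa\psi(S)$, where $\psi(S)$ is respectively
\[
 1-S^2,\qquad 1-S,\qquad (1-S^2)^{3/2},\qquad (1-S)^{1+1/p}.
\]
In each case $1-\psi(S)$ is a concave function of $S^2$ that vanishes at zero.
Hence
\[
 \nu=\frac{1-2\kappa}{S^2}+2\kappa\,\frac{1-\psi(S)}{S^2}
\]
is nonincreasing, which is (b). Changing variables gives $\Lambda=n\Lambda_0$ with
\[
 \Lambda_0=\int_0^1\frac{\min\{2r,1/r\}-1}{\psi(r)}\,\dd r .
\]
Elementary integration yields $\Lambda_0=0$ in the hyperbolic case, and the stated
values in the exponential and algebraic cases. The inequality for the polynomial
family holds because $\min\{2r,1/r\}-1$ and $(1-r)^{-1/p}-2^{1/p}$ have the same
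sign. The limits now follow from Theorem~\ref{thm_const}.

In the hyperbolic case, $W=(2\sinh\kappa t)^n$ and $M=\cosh^n(\kappa t)$, so
\[
 \varrho=2^nS^{n-2}(1-S^2)^{n/2}.
\]
For $n=2$, Proposition~\ref{prop_switch} gives $C(S)=\frac12\varrho(0+)=2$. For
$n>2$, the maximum of $\varrho$ occurs at $S^2=(n-2)/(2n-2)$, and \eqref{eq_Psi}
gives the stated bound. This bound tends to $2$ as $n\downarrow2$, and its
logarithmic derivative $\frac12\log\bigl(n(n-2)/(n-1)^2\bigr)$ is negative.
\end{proof}

\begin{remark}
On the equality branch, $T_*=0$ and $C(S)/W(T)=1/(2\sinh^2(T/2))$. The upper bound
$1/(2A_k)$ from \eqref{eq_HF} has the same limit. Therefore
\[
 \lim_{h\to0}\wII(\lfloor T/h\rfloor)=\frac1{2\sinh^2(T/2)}
 \qquad\text{for every }T>0 .
\]
For this transition and scheme (II), the estimate of \cite{HF} cannot be improved
at any time as $h\to0$.
\end{remark}

Table~\ref{tab} applies Theorem~\ref{thm_const} and Corollary~\ref{cor_families}
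to the equality branch and to the four sampled transitions used with scheme (II)
in the denoising experiment of \cite{HF}. The earlier estimate ranks the equality
branch first, and the sharp constant ranks it last. These are limiting worst-case
constants, so they do not predict the outcome on an individual problem.

\begin{table}[htbp]
\centering
\caption{Constants in front of $\mu(1-\sqrt{s\mu})^k\norm{x_0-x^*}^2$ for scheme
(II), as $s\mu\to0$ and $k\sqrt{s\mu}\to\infty$.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Transition & $\gamma$ & Estimate $\frac12e^\xi$ & Sharp constant $C(S)$\\
\hline
Equality branch & $3$ & $2$ & $2$\\
Hyperbolic & $4$ & $4$ & $<1.30$\\
Exponential & $5$ & $\approx27.3$ & $<1.06$\\
Algebraic & $5$ & $\approx27.3$ & $<0.62$\\
Polynomial, $p=7$ & $6$ & $\approx171$ & $<0.69$\\
\hline
\end{tabular}
\end{table}

The gain has a cost at the start. Since $u(T)=1-T^2/(2(\gamma+1))+o(T^2)$, the
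exact value \eqref{eq_exact} is asymptotic to $(\gamma+1)/(2T^2)$ as
$T\downarrow0$. In the three non-hyperbolic families, a factor linear in $\gamma$
at early times is thus exchanged for an exponentially small limiting constant.

\section{Conclusion}

We determined the exact worst case of the inertial dynamic on strongly convex
functions under a Riccati inequality, and up to the time $T_*$ for the transitions
of Assumption~\ref{ass}. The same value describes both forward-backward schemes up
to $T_*$ as $s\mu\to0$. For the two-sequence scheme, no transition in this class
improves the rate $(1-\sqrt{s\mu})^k$, and the best limiting constant is $C(S)$.
For large $\gamma$ this constant is $(1+o(1))e^{-\Lambda(S)}$, which gives a
worst-case justification for gradual transitions. We have not determined the exact
constants at a fixed step size, the last time at which \eqref{eq_exact} holds, or
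the worst case of the one-sequence scheme after $T_*$.

\begin{thebibliography}{99}
\small

\bibitem{ADR} J.-F. Aujol, C. Dossal, and A. Rondepierre, Convergence rates of the
heavy ball method for quasi-strongly convex optimization, \emph{SIAM J. Optim.} 32
(2022).

\bibitem{AT} A. Auslender and M. Teboulle, Interior gradient and proximal methods
for convex and conic optimization, \emph{SIAM J. Optim.} 16 (2006).

\bibitem{BT} A. Beck and M. Teboulle, A fast iterative shrinkage-thresholding
algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009).

\bibitem{CP} A. Chambolle and T. Pock, An introduction to continuous optimization
for imaging, \emph{Acta Numer.} 25 (2016).

\bibitem{DT} Y. Drori and M. Teboulle, Performance of first-order methods for
smooth convex minimization: a novel approach, \emph{Math. Program.} 145 (2014).

\bibitem{HF} X. He and Y.-P. Fang, A unified continuous-discrete framework for
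Nesterov acceleration: transitions between convex and strongly convex regimes,
arXiv:2608.26014 (2026).

\bibitem{Kim} J. Kim, A proof of the exact convergence rate of gradient descent,
arXiv preprint (2024).

\bibitem{KY} J. Kim and I. Yang, Unifying Nesterov's accelerated gradient methods
for convex and strongly convex objective functions, \emph{ICML} (2023).

\bibitem{KY2} J. Kim and I. Yang, Convergence analysis of ODE models for
accelerated first-order methods via positive semidefinite kernels, \emph{NeurIPS}
(2023).

\bibitem{LC} H. Luo and L. Chen, From differential equation solvers to accelerated
first-order methods for convex optimization, \emph{Math. Program.} 195 (2022).

\bibitem{MTB} C. Moucer, A. Taylor, and F. Bach, A systematic approach to Lyapunov
analyses of continuous-time models in convex optimization, \emph{SIAM J. Optim.}
33 (2023).

\bibitem{PT} D. Pasechnyuk-Vilensky and M. Tak\'a\v{c}, Exact (non-)accelerations
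of heavy-ball discretizations, arXiv:2611.13584 (2026).

\bibitem{PS} S. Pokutta and B. Stellato, The exact worst-case asymptotic rate of
Nesterov acceleration for strongly convex optimization, arXiv:2610.15125 (2026).

\bibitem{SBC} W. Su, S. Boyd, and E. J. Cand\`es, A differential equation for
modeling Nesterov's accelerated gradient method: theory and insights,
\emph{J. Mach. Learn. Res.} 17 (2016).

\bibitem{TD} A. Taylor and Y. Drori, An optimal gradient method for smooth
strongly convex minimization, \emph{Math. Program.} 199 (2023).

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.} 161 (2017).

\bibitem{THG2} A. B. Taylor, J. M. Hendrickx, and F. Glineur, Exact worst-case
performance of first-order methods for composite convex optimization,
\emph{SIAM J. Optim.} 27 (2017).

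\bibitem{Tseng} P. Tseng, On accelerated proximal gradient methods for
convex-concave optimization, manuscript (2008).

\bibitem{Ush} K. Ushiyama, A $\sqrt2$-accelerated FISTA for composite strongly
convex problems, arXiv:2509.09295.

\end{thebibliography}

\end{document}
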